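# Global Optimization of Sums of Linear Ratios at a Cost Governed by the Lack of Quasiconvexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of a sum of $p$ linear ratios with positive denominators over a polytope. Let $k+1\le p$ be the rank of the denominators, and let $\nu$ be the largest amount by which the objective on a feasible segment exceeds both of its endpoint values. We give a branch and bound algorithm which, without knowing $\nu$, finds a global $\varepsilon$-optimal solution by solving
$$p^{O(k)}(1+\ln\kappa)^k\big[(\nu/\varepsilon)^{k/2}+\log^2(2+R/\varepsilon)\big]$$
linear programs. Here $\kappa$ is the largest factor by which a denominator varies, and $R$ is the sum of the ranges of the ratios. For fixed $k$ and rational data, this gives a fully polynomial approximation scheme relative to the range of the objective, with numerators of any sign. For fixed $k$, the term $(\nu/\varepsilon)^{k/2}$ is optimal among deterministic methods that access the feasible set only through convex subproblems.

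**Key words:** *sum of linear ratios, global optimization, branch and bound, quasiconvexity, computational complexity*

**Mathematics Subject Classification:** *90C26, 90C32, 90C60*

## 1 Introduction

This paper concerns the problem
$$
(\mathrm P):\quad\begin{cases} v=\min & \phi(x)=\displaystyle\sum_{i=1}^p\frac{f_i(x)}{g_i(x)}\\ \quad\ \ \text{s.t.} & x\in\Omega=\{x\in\mathbb R^n\mid Ax\le b,\ x\ge0\},\end{cases}
$$
where $A\in\mathbb R^{m\times n}$, the set $\Omega$ is nonempty and compact, the functions $f_i,g_i$ are affine, and $g_i>0$ on $\Omega$. A point $x\in\Omega$ is a global $\varepsilon$-optimal solution if $\phi(x)\le v+\varepsilon$. Problem (P) has applications in transportation, production planning and finance; see [10]. It reduces to a linear program when $p=1$ [5], and is NP-hard already when $p=2$ [15].

Most global methods for (P) use branch and bound. Xia et al. [20] treat one ratio plus a convex function, and Jiao and Liu [11] use linear relaxations for general $p$. Huang and Shen [10] branch on the denominators and derive their bounds from Lagrange multipliers. Suppose that $0<f_i\le U$ and $g_i\ge\theta$ on $\Omega$, and put $\Delta_i=\max_\Omega g_i-\min_\Omega g_i$. Their Theorem 4.4 bounds the work by that of
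$$\prod_{i=1}^p\left\lceil\frac{pU\Delta_i}{\varepsilon\theta^2}\right\rceil\tag{1.1}$$
linear programs. Later methods lower the branching dimension to $p-1$, strengthen the relaxations, or add reduction rules [12, 14, 21]. For fixed $p$ and positive ratios there are also fully polynomial schemes with relative error [7, 17, 19].

The worst-case estimates known to us for these methods measure $\varepsilon$ against the sizes of the individual terms. Those sizes can be exponentially larger than the variation of the sum, and they remain large when the sum is nearly convex. Our purpose is to replace them by the *quasiconvexity defect*
$$\nu=\max_{x,x'\in\Omega,\ 0\le\lambda\le1}\Big[\phi\big((1-\lambda)x+\lambda x'\big)-\max\{\phi(x),\phi(x')\}\Big].\tag{1.2}$$
This is the quasiconvex analogue of the lack of convexity of Aubin and Ekeland [1]. It vanishes exactly when $\phi$ is quasiconvex on $\Omega$. Directly from the definition,
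$$\psi\le\phi\le\psi+\beta\ \text{ on }\Omega\ \text{ with }\psi\text{ quasiconvex}\quad\Longrightarrow\quad\nu\le\beta.\tag{1.3}$$
Thus $\nu$ is at most the largest gap of any convex underestimator. A constant $\psi$ gives $\nu\le\max_\Omega\phi-v$. Under the assumptions of (1.1), the affine function $\psi=\sum_i f_i/\max_\Omega g_i$ gives $\nu\le U\theta^{-2}\sum_i\Delta_i$.

Let $k+1$ be the dimension of the linear span of $g_1,\dots,g_p$, so that $k\le p-1$. Put
$$\kappa=\max_i\frac{\max_\Omega g_i}{\min_\Omega g_i},\qquad\Lambda=1+\ln\kappa,\qquad R=\sum_{i=1}^p\Big(\max_\Omega\frac{f_i}{g_i}-\min_\Omega\frac{f_i}{g_i}\Big).$$
If $k=0$, then (P) is a single-ratio problem, so we assume $k\ge1$. The constant in the exponent of $p^{O(k)}$ is always absolute.

The paper makes two contributions. The first is the bound of Theorem 4.4, namely
$$p^{O(k)}\Lambda^k\Big[(\nu/\varepsilon)^{k/2}+\log^2(2+R/\varepsilon)\Big]\tag{1.4}$$
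linear programs. When the $\Delta_i$ are equal, (1.1) reads $\lceil E/\varepsilon\rceil^p$ for a number $E\ge\nu$. In (1.4) the exponent is at most $(p-1)/2$, and $E$ is replaced by $\nu$, which can be exponentially smaller or zero. The sizes of the individual terms survive only inside logarithms. The algorithm needs no estimate of $\nu$, and the numerators may have any signs and any rank.

The second contribution is a consequence for fixed $k$ and rational data. A point with $\phi(x)-v\le\gamma(\max_\Omega\phi-v)$ can be found in time $\gamma^{-k/2}$ times a polynomial in the input length. Guarantees relative to the range were obtained by Vavasis [18] for quadratic programs with a fixed number of negative eigenvalues, and by De Loera et al. [6] for polynomials in fixed dimension. We know of none for (P). Methods for general approximately convex functions, such as [3], reach an error that is a multiple of the distance from convexity, whereas (1.4) also covers errors far below $\nu$.

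Several ingredients are classical. The saving of one dimension comes from the Charnes–Cooper transformation [5]. The square root in the exponent is familiar from second-order bounds [9, 18]. We also use Dinkelbach's way of clearing denominators [8], barycentric spanners [2], and Minty's parametrization of monotone sets [16]. The new step is to rebuild the relaxation repeatedly around the surviving region. Markov's inequality then bounds the relaxation error by the variation of the whole objective between surviving points, and $\nu$ controls that variation.

Section 2 reduces (P) to sign tests for polynomials. Section 3 constructs the linear relaxations. Section 4 presents the algorithm and proves its convergence and complexity. Section 5 contains examples and the lower bound, and Section 6 concludes.

## 2 Equivalent Problem

In this section we choose coordinates in which the denominators depend on only $k$ variables, and then clear the denominators.

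Let $\hat f_i,\hat g_i$ be the linear forms on $\mathbb R^{n+1}$ with $\hat f_i(x,1)=f_i(x)$ and $\hat g_i(x,1)=g_i(x)$. Define
$$Y=\{(\xi,\xi_0)\mid A\xi\le b\xi_0,\ \xi\ge0,\ \xi_0\ge0,\ \hat g_p(\xi,\xi_0)=1\}.$$
Extend $\hat g_p$ by $k$ of the other denominators to a basis of their span. Then extend it by $n-k$ coordinate forms to a basis of all linear forms. The added forms give coordinates $y=(t,z)\in\mathbb R^k\times\mathbb R^{n-k}$ on the hyperplane $\hat g_p=1$.

We regard $Y$ as a subset of $\mathbb R^n$ and write $t(y)$ for the first $k$ coordinates of a vector $y$. The forms $\hat f_i$ and $\hat g_i$ become affine functions $F_i(y)$ and $q_i(t)$, and we obtain
$$(\mathrm{EP}):\qquad\min\ \Phi(y)=\sum_{i=1}^p\frac{F_i(y)}{q_i(t)}\quad\text{s.t. }y=(t,z)\in Y.$$

**Theorem 2.1** (cf. [5]). *The map $x\mapsto(x,1)/g_p(x)$ is a bijection from $\Omega$ onto $Y$ that preserves objective values and maps segments onto segments. In particular, (P) and (EP) have the same optimal value $v$ and the same defect $\nu$. Moreover, $q_i>0$ on $Y$ and $\max_Yq_i\le\kappa^2\min_Yq_i$.*

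*Proof.* Suppose a point of $Y$ has $\xi_0=0$. Then $\xi$ lies in the recession cone of $\Omega$, so $\xi=0$, which contradicts $\hat g_p=1$. Hence $x=\xi/\xi_0$ defines the inverse map. Each ratio is preserved by homogeneity.

The image of $x_\lambda=(1-\lambda)x+\lambda x'$ is the convex combination of the images of $x$ and $x'$ whose second weight is $\lambda g_p(x')/g_p(x_\lambda)$. This weight runs continuously from 0 to 1. The last assertion follows from $q_i=g_i/g_p$. □

We next divide $Y$ so that the product of the denominators varies by a bounded factor on each part.

**Lemma 2.2.** *With $p^{O(k)}\Lambda^k$ linear programs, one can cover $Y$ by at most $(4p^2\Lambda)^k$ nonempty polytopes, called cells. Each cell $X$ is obtained from $Y$ by adding at most $2p$ inequalities, and comes with numbers $\underline q_i>0$ such that $\underline q_i\le q_i\le(1+1/p)\underline q_i$ on $X$ for all $i$.*

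*Proof.* Call the numbers $(1+1/p)^l\min_Yq_i$, $l=0,1,\dots$, the breakpoints of $q_i$. At most $1+2(p+1)\ln\kappa\le3p\Lambda$ of them lie in $q_i(t(Y))$.

Start with $Y$. For $i=1,\dots,p$, compute the minimum and maximum of $q_i$ on each current polytope, and cut the polytope at the breakpoints strictly between them. On each resulting part, $q_i$ lies between two consecutive breakpoints. Let $\underline q_i$ be the lower one.

These cuts preserve the dimension of the projection to $t$-space. In the projection of each part, we can therefore choose a point lying on none of the cutting hyperplanes. Points chosen for different parts lie on opposite sides of one of these hyperplanes. There are at most $3p^2\Lambda$ hyperplanes in $\mathbb R^k$, and they determine at most $(3p^2\Lambda+1)^k$ regions. This bounds the number of parts at each of the $p$ stages. □

For a cell $X$ and a trial value $\zeta\in\mathbb R$, put
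$$Q(t)=\prod_{i=1}^p\frac{q_i(t)}{\underline q_i},\qquad G(y)=Q(t)\big(\Phi(y)-\zeta\big).$$
Then $1\le Q\le3$ on $X$. The function $G$ is a polynomial of degree at most $p$, and has the form
$$G(t,z)=G_0(t)+G_1(t)^\top z.\tag{2.1}$$

**Lemma 2.3.** *Let $\eta\ge0$. If $G\le\eta$ at $k+2$ points of $X$, then $G\le3\eta+3(k+1)\nu$ on their convex hull.*

*Proof.* Since $Q\ge1$, we have $\Phi-\zeta\le\eta$ at the given points. Applying the definition of $\nu$ a total of $k+1$ times gives $\Phi-\zeta\le\eta+(k+1)\nu$ on their convex hull. Now use $0<Q\le3$. □

We shall solve (EP) through the following test, where $\tau>0$:
$$(\mathrm{TP}):\qquad\text{find }y\in X\text{ with }G(y)\le\tau,\quad\text{or establish that }G>0\text{ on }X.$$
The first outcome gives $\Phi(y)\le\zeta+\tau$. The second gives $\Phi>\zeta$ on $X$.

## 3 Linear Relaxation Technique

Throughout this section $X$, $G$ and $\tau$ are fixed. We first define polytopes, called tubes, on which certain derivatives of $G$ are bounded. We then construct relaxations within a tube, and finally show how to cover a given set by few tubes.

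### 3.1 Frames and tubes

A *frame* is an $n\times k$ matrix $V$ whose upper $k\times k$ block $V_t$ is invertible. Let $v^1,\dots,v^k$ be its columns. For a multi-index $\alpha$, write $\partial_V^\alpha=\prod_i(v^i\cdot\nabla)^{\alpha_i}$, and define
$$N_V(y)=\max_{|\alpha|\le p}\ k^{|\alpha|}\,|\partial_V^\alpha G(y)|.$$
Derivatives of order greater than $p$ vanish.

We use Markov's inequality [4]: a real univariate polynomial $P$ of degree at most $p$ satisfies $\max_{[0,1]}|P'|\le2p^2\max_{[0,1]}|P|$.

**Lemma 3.1.** *(a) For $y\in\mathbb R^n$ and $\|s\|_\infty\le1$, we have $N_V(y+Vs)\le3N_V(y)$.*

*(b) Suppose that $v^i=(y^i-y^0)/(4kp^2)$ for $i=1,\dots,k$. If $|G|\le B$ on $C=\operatorname{conv}\{y,y^0,\dots,y^k\}$, then $N_V(y)\le B$.*

*Proof.* (a) By Taylor's formula,
$$k^{|\alpha|}|\partial_V^\alpha G(y+Vs)|\le N_V(y)\sum_{\alpha'}\frac{|s^{\alpha'}|}{k^{|\alpha'|}\,\alpha'!}=N_V(y)\,e^{\|s\|_1/k}\le3N_V(y).$$

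(b) Let $P$ be a polynomial on $\mathbb R^n$ of degree at most $p$, and let $y'\in C$. Markov's inequality on the segment $[y',y^i]$ gives
$$|\nabla P(y')\cdot(y^i-y')|\le2p^2\max_C|P|,\qquad i=0,\dots,k.$$
Writing $y^i-y^0=(y^i-y')-(y^0-y')$, we obtain $\max_C|v^i\cdot\nabla P|\le k^{-1}\max_C|P|$. Apply this repeatedly to $G$ and its derivatives. □

Given a frame $V$ and $a\in\mathbb Z^k$, put
$$u(y)=V_t^{-1}t(y)-a,\qquad\tilde y=y-Vu(y).$$
The point $\tilde y$ depends affinely on $y$, and $t(\tilde y)=V_ta$ is constant. Every derivative of $G$ again has the form (2.1), so $\partial_V^\alpha G(\tilde y)$ is an affine function of $y$. Consequently the *tube of height* $\omega>0$,
$$T(V,a,\omega)=\{y\in X\mid u(y)\in[0,1]^k,\ N_V(\tilde y)\le\omega\},$$
is a polytope. It is obtained from $X$ by adding at most $2k+2(p+1)^k$ inequalities.

Fix a tube $T$ and define
$$H(y,s)=G(\tilde y+Vs),\qquad\mu=\frac{3\omega}k,\qquad w(y,s)=\mu^{-1}\nabla_sH(y,s).$$
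For each fixed $s$, both $H$ and $w$ are affine in $y$, again by (2.1). Also $G(y)=H(y,u(y))$.

For $y\in T$ and $s\in[0,1]^k$, Lemma 3.1(a) bounds the first partial derivatives of $H$ in $s$ by $\mu$, and the second by $\mu/k$. Hence, for $y\in T$ and $s,s'\in[0,1]^k$,
$$\|w(y,s)\|_\infty\le1,\qquad\|w(y,s)-w(y,s')\|_\infty\le\|s-s'\|_\infty,\tag{3.1}$$
$$|H(y,s')-H(y,s)-\mu\,w(y,s)\cdot(s'-s)|\le\frac\mu2\|s'-s\|_2^2.\tag{3.2}$$

### 3.2 Relaxations within a tube

For $j=0,1,\dots$, set $\delta=2^{-j}$ and $\eta_j=5\omega4^{-j}$. The *nodes of level $j$* are indexed by $s\in\delta\mathbb Z^k\cap[0,1)^k$ and $r\in\delta\mathbb Z^k\cap[-1,1)^k$. They are the polytopes
$$D(s,r)=\{y\in T\mid u(y)\in s+[0,\delta]^k,\ w(y,s)\in r+[0,\delta]^k\}.$$
To the node $D=D(s,r)$ we attach the affine function
$$\ell_D(y)=H(y,s)+\mu\,r\cdot(u(y)-s).$$
Its *children* are the nodes of level $j+1$ in the same tube whose indices satisfy $s'\in s+\{0,\delta/2\}^k$ and $\|r'-r\|_\infty\le2\delta$. There are at most $18^k$ children. They need not be subsets of $D$.

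**Lemma 3.2.** *The $2^k$ nodes of level $0$ cover $T$, and each node is covered by its children. On a node $D$ of level $j$, we have $|G-\ell_D|\le\eta_j$.*

*Proof.* The first claim follows from (3.1). For $y\in D(s,r)$, choose $s'\in s+\{0,\delta/2\}^k$ with $u(y)\in s'+[0,\delta/2]^k$. Then choose an index $r'$ of level $j+1$ with $w(y,s')\in r'+[0,\delta/2]^k$. By (3.1), $\|r'-r\|_\infty\le\delta/2+\delta/2+\delta$, so $y$ lies in a child. Finally, (3.2) gives
$$|G(y)-\ell_D(y)|\le\mu\,|(w(y,s)-r)\cdot(u(y)-s)|+\frac\mu2k\delta^2\le\frac32\mu k\delta^2\le\eta_j.\qquad\square$$

A tube has $2^k4^{jk}$ nodes of level $j$. The next lemma shows that only about the square root of this number can be nearly optimal.

**Lemma 3.3.** *If $G\ge-2\eta_j$ on $T$, then at most $(3000k)^k2^{jk}$ nodes of level $j$ contain a point with $G\le2\eta_j$.*

*Proof.* Let $y,y'\in T$ be two points with $G\le2\eta_j$. Write $u=u(y)$ and $w=w(y,u)$, and define $u',w'$ likewise. Put $\bar u=(u+u')/2$. The midpoint of $y$ and $y'$ lies in $T$, and $H$ is affine in its first argument. Thus (3.2) gives
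$$-2\eta_j\le G\Big(\frac{y+y'}2\Big)=\frac{H(y,\bar u)+H(y',\bar u)}2\le2\eta_j-\frac\mu4(w-w')\cdot(u-u')+\frac\mu8\|u-u'\|_2^2.$$
Since $16\eta_j/\mu\le27k\delta^2$, it follows that
$$(w-w')\cdot(u-u')\le27k\delta^2+\tfrac12\|u-u'\|_2^2.$$
Following Minty's idea, consider $\pi(y)=2u-w\in[-1,3]^k$. Expanding the square yields
$$\|\pi(y)-\pi(y')\|_2^2\ge2\|u-u'\|_2^2+\|w-w'\|_2^2-108k\delta^2.\tag{3.3}$$

Divide $[-1,3]^k$ into $(4/\delta)^k$ cubes of side $\delta$. If $\pi(y)$ and $\pi(y')$ lie in the same cube, then (3.3) gives $\|(u,w)-(u',w')\|_2\le\sqrt{109k}\,\delta$. If $y\in D(s,r)$, then $\|s-u\|_\infty\le\delta$, and $\|r-w\|_\infty\le2\delta$ by (3.1). Hence $\|(s,r)-(u,w)\|_2\le\sqrt{5k}\,\delta$.

All indices $(s,r)$ arising from one cube therefore lie in a ball of radius $13\sqrt k\,\delta$. Such a ball contains at most $(27\sqrt k)^{2k}$ points of $\delta\mathbb Z^{2k}$. Multiplying by $(4/\delta)^k$ proves the claim. □

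### 3.3 Covering a set by tubes

For a nonempty compact set $S\subseteq X$, let $B(S)$ be the maximum of $|G|$ over all convex combinations of $k+2$ points of $S$. We shall cover $S$ by tubes of height $O(B(S)+\tau)$.

We need the following result of Awerbuch and Kleinberg [2]. If a compact set spans $\mathbb R^k$, then $O(k^2\log(k+1))$ linear optimizations over it find a basis, contained in the set, in which every point of the set has coordinates in $[-2,2]$. The objectives used are determinants with one free column. The other columns are unit vectors or points found earlier.

To avoid degenerate frames and control their encoding length, we fix a small length $h$. Maximizing $\sum_jx_j$ and minimizing $g_p$ over $\Omega$ gives a bound $\varrho\ge\max_Y\|y\|_\infty$. Let $K_G$ be $p(\varrho+1)^p$ times the sum of the absolute values of the coefficients of $G$. Then $\|\nabla G\|_1\le K_G$ whenever $\|y\|_\infty\le\varrho+1$. With $h=\tau/(2\tau+2K_G)$, we have
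$$|G(y)-G(y')|\le\tau\qquad\text{if }y\in X,\ \|y-y'\|_\infty\le2h.\tag{3.4}$$

**Lemma 3.4.** *Let $S\subseteq X$ be a union of $J\ge1$ nonempty polytopes. With $Jp^{O(k)}$ linear programs, one can cover $S$ by $p^{O(k)}$ tubes with a common frame and a common height $\omega\in\{\tau,2\tau,4\tau,\dots\}$ such that*
$$\omega\le6\big(B(S)+\tau\big).$$

*Proof.* Pick $y^0\in S$, and let
$$\mathcal E=(S-y^0)\cup\{he_1,\dots,he_k\}\subset\mathbb R^n.$$
The set $t(\mathcal E)$ spans $\mathbb R^k$, and a linear optimization over it takes $J$ linear programs. By [2] we obtain an $n\times k$ matrix $W$, with columns in $\mathcal E$, such that $\|W_t^{-1}t(e)\|_\infty\le2$ for all $e\in\mathcal E$. In particular, the entries of $W_t^{-1}$ are at most $2/h$ in absolute value.

Round each entry of $W$ to a nearest multiple of $h/(4k^2)$, and call the result $W'$. The matrix $W_t^{-1}(W'_t-W_t)$ has $\infty$-operator norm at most $1/2$. Therefore $W'_t$ is invertible and $\|(W'_t)^{-1}t(e)\|_\infty\le4$ on $\mathcal E$. Take $V=W'/(4kp^2)$. Then
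$$\|V_t^{-1}t(y)-V_t^{-1}t(y^0)\|_\infty\le16kp^2\qquad(y\in S).$$

Consider the vectors $a\in\mathbb Z^k$ with $\|a-V_t^{-1}t(y^0)\|_\infty\le16kp^2+1$. There are at most $(32kp^2+3)^k$ of them, and the corresponding sets $S_a=\{y\in S\mid u(y)\in[0,1]^k\}$ cover $S$. Compute the maximum of $N_V(\tilde y)$ on each nonempty $S_a$. This takes at most $2J(p+1)^k$ linear programs for each $a$. Let $\omega$ be the least member of $\{\tau,2\tau,\dots\}$ that bounds all these maxima. The tubes $T(V,a,\omega)$ then cover $S$.

It remains to bound $\omega$. Let $y^i$ be $y^0$ plus the $i$th column of $W'$. Each $y^i$ is within $\infty$-distance $2h$ of a point of $S$. For $y\in S$, every point of $\operatorname{conv}\{y,y^0,\dots,y^k\}$ is thus within $2h$ of a convex combination of $k+2$ points of $S$. By (3.4), $|G|\le B(S)+\tau$ on this hull. Lemma 3.1 now gives $N_V(\tilde y)\le3N_V(y)\le3(B(S)+\tau)$ for $y\in S_a$. The choice of $\omega$ gives the stated bound. □

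## 4 Algorithm and its Theoretical Analysis

In this section we assemble the algorithm, prove that it is correct, and count its linear programs.

### 4.1 Branch and bound algorithm

The following procedure solves (TP). After each level of branching it tries to cover the surviving region by new tubes, and it restarts whenever this halves the height.

**Procedure TEST$(X,\zeta,\tau)$:**

**Step 0.** Apply Lemma 3.4 to $S=X$, obtaining tubes of height $\omega$.

**Step 1.** Set $j=0$, and let $\mathcal L$ be the list of all nodes of level 0 in the current tubes.

**Step 2.** For each $D\in\mathcal L$, minimize $\ell_D$ over $D$. Delete the empty nodes, and denote the minimizers of the others by $y_D$. If some $G(y_D)\le\tau$, return that point. Otherwise delete the nodes with $\ell_D(y_D)>\eta_j$. If no node remains, report that $G>0$ on $X$ and stop.

**Step 3.** Apply Lemma 3.4 to
$$S=\bigcup_{D\in\mathcal L}\{y\in D\mid\ell_D(y)\le\eta_j\},$$
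obtaining tubes of height $\omega'$. If $\omega'\le\omega/2$, make these the current tubes, set $\omega=\omega'$, and go to Step 1.

**Step 4.** Discard the tubes computed in Step 3. Replace $\mathcal L$ by the children of its members, listing each index only once per tube. Increase $j$ by one and go to Step 2.

A *phase* runs from one execution of Step 1 until the next, or until termination. New tubes are defined directly in $X$, so constraints do not accumulate from phase to phase.

The main algorithm uses TEST to shrink an interval $[LB,LB+\sigma]$ that contains $v$.

**Restarted branch and bound (RBB) Algorithm:**

**Step 0.** Given $\varepsilon>0$, form (EP) and its cells. Compute $LB=\sum_i\min_\Omega f_i/g_i$ and $R$ by $2p$ single-ratio programs. Set $\sigma=R$ and choose any $\hat y\in Y$.

**Step 1.** If $\sigma\le\varepsilon$, return the point of $\Omega$ corresponding to $\hat y$.

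**Step 2.** Set $\tau=\sigma/3$ and $\zeta=LB+\tau$. Run TEST$(X,\zeta,\tau)$ on every cell. If some call returns a point, let $\hat y$ be that point. Otherwise set $LB=\zeta$.

**Step 3.** Replace $\sigma$ by $2\sigma/3$ and go to Step 1.

### 4.2 Convergence of the RBB Algorithm

The next lemma records what is known after each level.

**Lemma 4.1.** *Whenever Step 2 of TEST begins, the nodes in $\mathcal L$ cover $Z=\{y\in X\mid G(y)\le0\}$, and that step deletes no node meeting $Z$. Whenever Step 3 is reached at level $j$,*
$$\tau<2\eta_j,\qquad G\ge-2\eta_j\ \text{ on }X,\qquad G\le2\eta_j\ \text{ on }S.\tag{4.1}$$

*Proof.* The initial tubes cover $X$. If $y\in Z\cap D$, then $\ell_D(y)\le\eta_j$ by Lemma 3.2. Hence $D$ is not deleted, and $y\in S$ if Step 3 is reached. By Lemmas 3.2 and 3.4, both restarting and passing to children preserve the covering of $Z$.

Suppose that Step 3 is reached. Lemma 3.2 gives $G\le2\eta_j$ on $S$. Every surviving node has $y_D\in S$ and $G(y_D)>\tau$, so $\tau<2\eta_j$. Finally, for $y\in Z\cap D$,
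$$G(y)\ge\ell_D(y_D)-\eta_j\ge G(y_D)-2\eta_j>-2\eta_j,$$
while $G>0$ on $X\setminus Z$. □

**Theorem 4.2.** *Procedure TEST solves (TP) in finitely many steps. The RBB Algorithm terminates with a global $\varepsilon$-optimal solution of (P).*

*Proof.* By the first inequality in (4.1), each phase has finitely many levels. The height is always at least $\tau$ and is at least halved at each restart, so there are finitely many phases. If TEST deletes all nodes, then $Z$ is empty by Lemma 4.1. Thus TEST is correct.

We claim that $LB\le v\le\Phi(\hat y)\le LB+\sigma$ at Step 1 of the RBB Algorithm. This holds initially. If a test returns a point, its value is at most $\zeta+\tau=LB+2\sigma/3$. If no test does, then $v>\zeta$, and the old point has value at most $\zeta+2\sigma/3$. The claim is preserved in both cases. Since $\sigma$ decreases geometrically, the result follows. □

### 4.3 Computational complexity of the RBB Algorithm

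The defect $\nu$ plays no role in correctness. It enters through the next lemma, which shows that TEST restarts after a bounded number of levels until the height is comparable with $\nu$.

**Lemma 4.3.** *If $|G|\le B_0$ on $X$, then TEST solves at most*
$$p^{O(k)}\big[(\nu/\tau)^{k/2}+\log(2+B_0/\tau)\big]$$
*linear programs.*

*Proof.* Consider a phase of height $\omega$. It has $p^{O(k)}$ tubes, so Step 2 at level 0 costs $p^{O(k)}$ linear programs.

Suppose that Step 3 is reached at level $j$. By (4.1) and Lemma 3.3, at most $p^{O(k)}2^{jk}$ nodes survive. Step 3, together with Step 2 on their children if that takes place, therefore costs
$$p^{O(k)}2^{jk}\tag{4.2}$$
linear programs. Moreover, (4.1) and Lemma 2.3 give $B(S)\le6\eta_j+3(k+1)\nu$. Using Lemma 3.4 and $\tau<2\eta_j$, we obtain
$$\omega'\le48\eta_j+18(k+1)\nu=240\cdot4^{-j}\omega+18(k+1)\nu.\tag{4.3}$$

First suppose that $\omega\ge72(k+1)\nu$. For $j=5$, the right side of (4.3) is at most $\omega/2$. So the phase ends by level 5, and by (4.2) it costs $p^{O(k)}$ linear programs. The initial height is at most $6(B_0+\tau)$, so there are $O(\log(2+B_0/\tau))$ such phases.

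Now suppose that $\omega<72(k+1)\nu$. By (4.1), Step 3 is reached only at levels with $4^j<10\omega/\tau$. Summing (4.2) over these levels and using $\omega\ge\tau$ bounds the cost of the phase by $p^{O(k)}(\omega/\tau)^{k/2}$. Successive heights decrease by a factor of at least two. Since $1\le k<p$, all phases of this second kind together cost $p^{O(k)}(\nu/\tau)^{k/2}$. □

We can now prove the main result.

**Theorem 4.4.** *Let the denominators of (P) be positive on $\Omega$ and have rank $k+1\ge2$. For every $\varepsilon>0$, the RBB Algorithm finds a global $\varepsilon$-optimal solution by solving at most*
$$p^{O(k)}\,(1+\ln\kappa)^k\left[\Big(\frac\nu\varepsilon\Big)^{k/2}+\log^2\Big(2+\frac R\varepsilon\Big)\right]$$
*linear programs. Each has at most $n+1$ variables and $m+n+O((p+1)^k)$ constraints, counting sign constraints.*

*If $k$ is fixed, and the data and $\varepsilon$ are rational with total encoding length $L$, then the running time on a Turing machine is at most $\operatorname{poly}(L)\,(1+\nu/\varepsilon)^{k/2}$. The number $p$ need not be fixed.*

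*Proof.* The intervals $[LB,LB+\sigma]$ are nested, and the first has length $R$ and contains every value of $\Phi$ on $Y$. Hence $|\Phi-\zeta|\le R$, and Lemma 4.3 applies with $B_0=3R$. There are $O(\log(2+R/\varepsilon))$ rounds. Their tolerances $\tau$ form a geometric sequence with all terms greater than $\varepsilon/3$. Summing Lemma 4.3 over the rounds and over the cells of Lemma 2.2 gives the stated count.

A linear program in TEST involves the constraints of one cell, at most one tube and one node, the inequality $\ell_D\le\eta_j$, and at most $2k$ further inequalities from Lemma 3.4. This gives the stated size. The preliminary programs are no larger, apart from one extra variable in the single-ratio programs.

Now let $k$ be fixed and the input rational. The numbers $\Lambda$ and $\log(2+R/\varepsilon)$ are polynomially bounded. Thus the cells and all values of $\zeta$ and $\tau$ have polynomial encoding length. By (2.1), $G$ has at most $(n+1)(p+1)^k$ monomials, and $G$ and $h$ can be computed in polynomial time. The other parameters satisfy the following bounds, regardless of the history of the computation.

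- The entries of each frame are integer multiples of $h/(16k^3p^2)$, of absolute value at most $2\varrho+1$. Hence $V$ and $V_t^{-1}$ have polynomial length, and so do the integer vectors $a$.
- Each height is $\tau$ times a power of two, and lies between $\tau$ and $6(3R+\tau)$.
- Each level visited satisfies $4^j\le40\omega/\tau$, so the node indices have polynomial length.

All constraint systems therefore have polynomial length and can be constructed in polynomial time. If we always take vertex solutions, the same holds for the points found and for the determinant objectives in Lemma 3.4. Each linear program is then solved in polynomial time. Removing repeated indices by sorting adds only a polynomial factor. □

In particular, for fixed $k$ the running time is polynomial whenever $\nu/\varepsilon$ is polynomially bounded. Part (a) of the following corollary is the guarantee relative to the range. Part (b) shows that the theorem also contains the type of guarantee given in [7, 17].

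**Corollary 4.5.** *Fix $k$. Let the data of (P) and $\gamma\in(0,1)$ be rational, with total encoding length $L$. In time $\operatorname{poly}(L)\,\gamma^{-k/2}$ one can find:*

*(a) a point $x\in\Omega$ with $\phi(x)-v\le\gamma(\max_\Omega\phi-v)$;*

*(b) if all $f_i$ are positive on $\Omega$, a point $x\in\Omega$ with $\phi(x)\le(1+\gamma)v$.*

*Proof.* (a) Put $M=\max_\Omega\phi-v\le R$. We first show that either $M=0$ or $M\ge2^{-\operatorname{poly}(L)}$. Take affinely independent vertices $x^0,\dots,x^d$ of $\Omega$ that span its affine hull. If $M>0$, the polynomial $(\phi-\phi(x^0))\prod_ig_i$, of degree at most $p$, does not vanish identically on that hull. The points of the simplex whose barycentric coordinates are multiples of $1/p$ determine such polynomials, so it is nonzero at one of them. At that point $\phi-\phi(x^0)$ is a nonzero rational number of polynomial length.

We may assume $R>0$. For $\varepsilon=R,R/2,\dots$, apply Theorem 4.4 to $\phi$ and to $-\phi$, obtaining $x^-$ and $x^+$. The number $M'=\phi(x^+)-\phi(x^-)$ satisfies $M'\le M\le M'+2\varepsilon$. Stop when $M'\ge\varepsilon$.

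A failure to stop implies $M<3\varepsilon$. Thus every call has $M\le6\varepsilon$, and takes polynomial time because both defects are at most $M$. After polynomially many calls, we either stop or conclude that $M=0$, in which case any feasible point will do. On stopping we have $M'\le M\le3M'$. A final call with $\varepsilon=\gamma M'$ has $\nu/\varepsilon\le3/\gamma$.

(b) Let $\Omega(\rho)=\{x\in\Omega\mid f_i(x)\le\rho g_i(x)\text{ for all }i\}$. Starting from $\rho=\min_i\min_\Omega f_i/g_i>0$, double $\rho$ until $\Omega(\rho)$ is nonempty. This takes polynomially many steps and gives $\rho/2\le v\le p\rho$. All minimizers lie in $\Omega(p\rho)$, where $0<\phi\le p^2\rho$. Apply Theorem 4.4 on this polytope with $\varepsilon=\gamma\rho/2$. Its defect is at most $2p^2\varepsilon/\gamma$. □

## 5 Examples

The examples below are analytical; we report no numerical experiments. The first two show how $\nu$ can be much smaller than the sizes of the terms. The third shows that its exponent is sharp.

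### 5.1 Cancelling ratios

Let $K\ge1$, and let $\Omega\subseteq[0,1]^2$ be any polygon on which $x_1$ takes all values in $[0,1]$. Consider
$$\phi(x)=x_2-\frac K{1+x_1}+\frac K{1+x_1+1/K}=x_2-\frac1{(1+x_1)(1+x_1+1/K)}.$$
Here $k=1$, $\kappa\le2$ and $R\le K+1$, and (1.3) gives $\nu\le1$. Theorem 4.4 gives $O(\varepsilon^{-1/2}+\log^2(2+K/\varepsilon))$ linear programs.

If constants are added to make the ratios positive, then $U\ge K/2$, and (1.1) is at least $(K/\varepsilon)^2$. The shifted optimal value is at least $K/2-2$, so a scheme with relative error would need accuracy $O(\varepsilon/K)$. The number $K$ can be exponential in the input length.

### 5.2 Nearly convex sums

Let $g_i$ and $a_i$ be affine, with $1\le g_i\le2$ and $0\le a_i\le1$ on $\Omega$. For $\beta\ge0$, consider
$$\phi(x)=f_p(x)+\sum_{i=1}^{p-1}\frac{1+\beta a_i(x)}{g_i(x)}.$$
The objective is convex when $\beta=0$, so $\nu\le(p-1)\beta$ by (1.3). For fixed $p$, Theorem 4.4 gives
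$$O\big((\beta/\varepsilon)^{(p-1)/2}+\log^2(2+R/\varepsilon)\big)$$
linear programs. This is polylogarithmic when $\beta=O(\varepsilon)$, whereas the constant $U$ in (1.1) is at least 1 for every $\beta$.

### 5.3 A family attaining the exponent

Suppose that a method knows $\phi$ but accesses $\Omega$ only through subproblems. In each call it specifies a convex set $C$ and a quasiconvex function $\psi$ on $C$. It receives an arbitrary minimizer of $\psi$ over $\Omega\cap C$, or the report that this set is empty. We consider only calls for which one of these answers exists. The RBB Algorithm is such a method, since each of its programs optimizes a single linear ratio over the intersection of $\Omega$ with a polyhedron.

The following argument uses a hiding set in the sense of Kaibel and Weltge [13].

**Proposition 5.1.** *Let $k\ge1$, $p=k+1$, $0<\varepsilon\le1$ and $0<\bar\nu\le1/2$. Suppose that a deterministic method of this kind finds a global $\varepsilon$-optimal solution of every instance with denominator rank $k+1$, $\kappa\le2$, $R\le2k+2$ and $\nu\le\bar\nu$. Then on one such instance it makes at least $(\bar\nu/(32k\varepsilon))^{k/2}$ calls.*

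*Proof.* Let $x=(t,z)\in[1,2]^k\times[0,k+2]$, and put
$$\beta=2\bar\nu/k,\qquad\chi(t)=\beta\sum_{i=1}^k1/t_i,\qquad\phi(x)=z-\chi(t).$$
Every nonempty polytope in this box gives an instance with the stated parameters; for $\nu$, use (1.3).

Take a grid $\{t^l\}$ in $[1,2]^k$ with spacing $8\sqrt{\varepsilon/\beta}$ and at least $(\beta/(64\varepsilon))^{k/2}$ points. Put $x^l=(t^l,\,2+\chi(t^l)-2\varepsilon)$. Since $\nabla^2\chi\succeq(\beta/4)I$, the midpoint of any two distinct points $x^l$ lies in the convex set $\{z\ge2+\chi(t)\}$.

Let $\Omega_0$ be the convex hull of these midpoints and $(1,\dots,1,k+2)$, and let $\Omega_l=\operatorname{conv}(\Omega_0\cup\{x^l\})$. Then $\phi\ge2$ on $\Omega_0$, while $\phi(x^l)=2-2\varepsilon$. So no point of $\Omega_0$ is $\varepsilon$-optimal for $\Omega_l$.

Run the method on $\Omega_0$. For a given call, let $C'$ be the set of points of $C$ that are strictly better than the answer, with $C'=C$ if the answer is "empty". This set is convex and disjoint from $\Omega_0$. Suppose it meets both $\Omega_l$ and $\Omega_{l'}$, where $l\ne l'$. Then it contains points
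$$\lambda x^l+(1-\lambda)x,\qquad\lambda'x^{l'}+(1-\lambda')x',$$
with $x,x'\in\Omega_0$ and $\lambda,\lambda'>0$. Their convex combination with weights proportional to $\lambda'$ and $\lambda$ gives equal weight to $x^l$ and $x^{l'}$. It therefore lies in $\Omega_0$, a contradiction.

Each answer is thus valid for all but at most one $\Omega_l$. If there were fewer calls than grid points, all answers would be valid for some $\Omega_l$. The method would return the same point of $\Omega_0$ on that instance, and would fail. □

## 6 Conclusion

For a fixed rank of the denominators, problem (P) can be solved to accuracy $\varepsilon$ in time $(1+\nu/\varepsilon)^{k/2}$ times a polynomial in the input length, where $\nu$ is the quasiconvexity defect of the objective. The method solves only linear programs and needs no knowledge of $\nu$. Its exponent is optimal in the subproblem model of Section 5.3.

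The factor $p^{O(k)}$ in our analysis is large, so we do not claim that (1.4) is numerically smaller than (1.1) on every instance, or that the algorithm as stated is faster in practice. Reducing this factor and finding the best dependence on $\kappa$ are left for further work.

## References

[1] J.-P. Aubin and I. Ekeland, Estimates of the duality gap in nonconvex optimization, *Math. Oper. Res.* 1 (1976) 225–245.

[2] B. Awerbuch and R. Kleinberg, Online linear optimization and adaptive routing, *J. Comput. System Sci.* 74 (2008) 97–114.

[3] A. Belloni, T. Liang, H. Narayanan and A. Rakhlin, Escaping the local minima via simulated annealing: optimization of approximately convex functions, in: *Proceedings of the 28th Conference on Learning Theory*, 2015, pp. 240–265.

[4] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, New York, 1995.

[5] A. Charnes and W.W. Cooper, Programming with linear fractional functionals, *Naval Res. Logist. Quart.* 9 (1962) 181–186.

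[6] J.A. De Loera, R. Hemmecke, M. Köppe and R. Weismantel, FPTAS for optimizing polynomials over the mixed-integer points of polytopes in fixed dimension, *Math. Program.* 115 (2008) 273–290.

[7] D. Depetrini and M. Locatelli, Approximation of linear fractional-multiplicative problems, *Math. Program.* 128 (2011) 437–443.

[8] W. Dinkelbach, On nonlinear fractional programming, *Management Sci.* 13 (1967) 492–498.

[9] K. Du and R.B. Kearfott, The cluster problem in multivariate global optimization, *J. Glob. Optim.* 5 (1994) 253–265.

[10] B. Huang and P. Shen, Global optimization algorithm for solving sum of linear ratios problems, *Pacific J. Optim.* 18 (2022) 177–194.

[11] H.W. Jiao and S.Y. Liu, A practicable branch and bound algorithm for sum of linear ratios problem, *Eur. J. Oper. Res.* 243 (2015) 723–730.

[12] H. Jiao and Y. Shang, Image space branch-reduction-bound algorithm for globally solving the sum of affine ratios problem, *J. Comput. Math.* 43 (2025) 203–228.

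[13] V. Kaibel and S. Weltge, Lower bounds on the sizes of integer programs without additional variables, *Math. Program.* 154 (2015) 407–425.

[14] H. Luo, Y. Xu, H. Wu and G. Wang, A new branch-and-cut algorithm for linear sum-of-ratios problem based on SLO method and LO relaxation, *Comput. Optim. Appl.* 90 (2025).

[15] T. Matsui, NP-hardness of linear multiplicative programming and related problems, *J. Glob. Optim.* 9 (1996) 113–119.

[16] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962) 341–346.

[17] S. Mittal and A.S. Schulz, An FPTAS for optimizing a class of low-rank functions over a polytope, *Math. Program.* 141 (2013) 103–120.

[18] S.A. Vavasis, Approximation algorithms for indefinite quadratic programming, *Math. Program.* 57 (1992) 279–311.

[19] Y. Xia, L.F. Wang and S. Wang, Minimizing the sum of linear fractional functions over the cone of positive semidefinite matrices: approximation and applications, *Oper. Res. Lett.* 46 (2018) 76–80.

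[20] Y. Xia, L.F. Wang and X.H. Wang, Globally minimizing the sum of a convex-concave fraction and a convex function based on wave-curve bounds, *J. Glob. Optim.* 77 (2020) 301–318.

[21] B. Zhang, Y. Gao, X. Liu and X. Huang, A new deterministic global computing algorithm for solving a kind of linear fractional programming, *Optimization* 72 (2023).
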